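# ON PROJECTION PURSUIT REGRESSION: A SHORT PROOF OF HALL'S EXPANSIONS, WITH A BOUNDARY CORRECTION

Claude

*Autonomous unpublished manuscript*

We give a short proof, in corrected form, of Hall's (1989) expansions for the criterion, orientation estimate and curve estimate in kernel projection pursuit regression. We keep his assumptions, including a Hölder continuous kernel of order $r$, a window of size $n^{-1/(2r+1)}$, a convex fitting region and a shrinking cone of orientations. Each expansion contains an explicit boundary term. That term is negligible, and Hall's conclusions follow as he stated them, if the boundary of the region has nonzero Gaussian curvature at its two extreme points in the target direction. Some extra condition is necessary: we give an example, with flat faces, which meets his assumptions and violates his conclusions.

*Key words and phrases.* Bias, boundary effect, kernel method, orientation, projection pursuit, single-index model.

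## 1. Introduction.

A regression function of many variables can be estimated only slowly. Projection pursuit therefore aims at a smaller target, a function of one well-chosen linear combination of the variables. Since the combination must itself be estimated, one has to ask whether the one-dimensional rate of convergence survives. Hall [5], Theorems 4.1–4.4, found that it does. He also concluded that the error of the estimated orientation is asymptotically pure bias, and computed the bias and variance of the fitted curve.

Our aim is a short and complete proof of these results. They need a correction, because under Hall's hypotheses alone they are false (Theorem 4.5). Under those hypotheses we prove all his expansions with one additional term, which comes from the boundary of the fitting region (Theorems 4.1–4.3). We retain almost sure convergence, the full cone of orientations and the merely Hölder continuous kernel. Thus his expansions hold exactly when the additional term is negligible. For any region that he allows, this is so outside a null set of target directions, and for ellipsoids it is so in every direction (Theorem 4.4).

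The proof outlined in [5] introduces eight auxiliary sums and rests on five uniform estimates, whose details are omitted. Ours uses two observations. First, the cone of orientations is much narrower than the window. Everything of second or higher order in the sampling error is therefore almost constant on the cone, and can be discarded in one step without being expanded. Second, what remains reduces to an average of independent variables, in which a change of variable takes the orientation out of the kernel. Leibniz's rule then finishes the argument and exhibits the boundary term. We need no derivatives of the kernel, no $U$-statistics of order above two and no entropy bounds.

Section 2 describes the model and Section 3 contains the deterministic calculations. Results are stated in Section 4 and proved in Section 5. No result of [5] is used.

Projection pursuit regression is due to Friedman and Stuetzle [4]; see also Huber [9]. The closest later work is on single-index models, by Härdle, Hall and Ichimura [6], Ichimura [10], Sherman [14] and Delecroix, Hristache and Patilea [2]. There the regression is exactly a function of one projection, which supplies orthogonality relations not available here; see [8], Section 2.3. Ichimura and Lee [11] obtain limit distributions under misspecification from a general theory of semiparametric $M$-estimation. Xu, Jia, Chen and Chen [16] expand a related estimator for Gaussian designs and kernels. We know of no other proof of Hall's almost sure statements, and no earlier counterexample. That integrals over thin sets are estimated at nonparametric rates is known; see Chen and Gao [1].

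Our tools are borrowed. Centering at the ratio of means comes from [5], and the discretization in Lemma 5.1 is the "continuity argument" of [5] and Stone [15]. The projection of a $U$-statistic is Hoeffding's [7]. Powell, Stock and Stoker [12] combined it with moving a derivative off the kernel. The notation $\prec$ below is adapted from [3].

Throughout, $n$ is large, $C$ and $c$ are positive constants which may change from line to line, and $\langle y\rangle=1+|y|$. For a family of random variables we write $\xi\prec a_n$ if, for every $\eta>0$, $\sup|\xi|=O(n^\eta a_n)$ almost surely, the supremum being over all free indices. Such bounds may be added and multiplied.

## 2. Projective approximation and its estimator.

Let $p,r\ge2$. We observe independent copies $z_k=(x_k,Y_k)$ of $Z=(X,Y)$, where $X$ has density $f$ on $\mathbb R^p$. The following assumptions of [5] are in force throughout.

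(2.1) $Y=G(X)+\varepsilon$, where $\varepsilon$ is independent of $X$ and has mean zero, variance $\sigma^2>0$ and all moments finite.

(2.2) $f$ and $G$ are of class $C^r$. The set $\mathscr A$ is nonempty, open and convex. The density $f$ has compact support and is bounded away from zero on a neighbourhood of $\bar{\mathscr A}$.

(2.3) $K$ has compact support and is Hölder continuous with exponent $s\in(0,1]$. Also $\int K=1$, and $\int v^jK(v)\,dv=0$ for $1\le j<r$. The window satisfies $h\sim\text{const.}\,n^{-1/(2r+1)}$.

Hall also takes the boundary of $\mathscr A$ to be $C^2$, which we do not require.

For a unit vector $\theta$, let $f_\theta$ be the density of $\theta\cdot X$, and put $g_\theta(u)=E(Y\mid\theta\cdot X=u)$. Its estimator is
$$\hat g_\theta(u)=\sum_jY_jK\{(u-\theta\cdot x_j)/h\}\Big/\sum_jK\{(u-\theta\cdot x_j)/h\}.$$
Omitting $z_k$ gives $\hat g_{\theta\langle k\rangle}(u)$, and replacing numerator and denominator by their means gives $g_\theta(u|h)$. Define
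$$\hat S(\theta)=n^{-1}\sum_k\{Y_k-\hat g_{\theta\langle k\rangle}(\theta\cdot x_k)\}^2I(x_k\in\mathscr A),$$
$$S(\theta|h)=\int_{\mathscr A}\{G(x)-g_\theta(\theta\cdot x|h)\}^2f(x)\,dx,$$
and let $S(\theta)$ be the last integral with $g_\theta$ in place of $g_\theta(\cdot|h)$.

Fix a unit vector $\theta_0$ and a number $0<\kappa<1/\{2(2r+1)\}$. Put
$$\delta=(nh)^{-1/2}\asymp h^r,\qquad \Theta=\{\theta:\ |\theta|=1,\ |\theta-\theta_0|\le\delta n^\kappa\}.$$
As in [5], the orientation estimate $\hat\theta$ is any minimizer of $\hat S$ over the cone $\Theta$.

## 3. Calculus near a fixed orientation.

Choose coordinates $x=(u,w)\in\mathbb R\times\mathbb R^{p-1}$ in which $\theta_0=(1,0)$. Write $g=g_{\theta_0}$ and
$$\theta=(\theta^{(1)},t),\qquad\theta^{(1)}=(1-|t|^2)^{1/2}.$$
The symbol $\nabla$ denotes the gradient in $t$. The cone becomes a ball $|t|\le\rho$, where $\rho\sim\delta n^\kappa$. The restrictions on $\kappa$ and $r$ give
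$$\rho h^{1/2}=O(n^{-c}\delta),\qquad\rho=O(h^{3/2}).\tag{3.1}$$

Put $K_t(x,x')=h^{-1}K\{\theta\cdot(x-x')/h\}$, where $x'=(u',w')$. For $a=f$ or $a=fG$, a change of variable gives
$$R_a\equiv\int K_t(x,x')a(x')\,dx'=\frac1{\theta^{(1)}}\iint K(v)\,a\Big(u+\frac{t\cdot(w-w')-hv}{\theta^{(1)}},\,w'\Big)\,dv\,dw'.\tag{3.2}$$
The right-hand side is defined for all real $h$, and is as smooth in $(x,t,h)$ as $a$ is. Set
$$b=R_f,\qquad m=R_{fG}/R_f,\qquad S(t,h)=\int_{\mathscr A}(G-m)^2f.$$
For $h>0$ we have $m=g_\theta(\theta\cdot x|h)$ and $S(t,h)=S(\theta|h)$. For $h=0$ we have $b=f_\theta(\theta\cdot x)$, $m=g_\theta(\theta\cdot x)$ and $S(t,0)=S(\theta)$. By (2.2) and continuity, $b\ge c$ when $x$ is near $\bar{\mathscr A}$ and $(t,h)$ is near zero. There $1/b$, $m$ and $S$ are as smooth as $f$ and $G$.

The results on $\hat\theta$ use Hall's assumption of a regular minimum:

(3.3) $f$ and $G$ are of class $C^{r+1}$, $\nabla S(0,0)=0$, and $H=\nabla^2S(0,0)$ is positive definite.

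Under (3.3), define $\mu=\nabla\partial_h^rS/r!$, $\beta(x)=\partial_h^rm/r!$ and $\gamma(x)=\nabla m$, all evaluated at $(t,h)=(0,0)$.

**THEOREM 3.1.** *Assume (3.3). For small $h>0$, $S(\cdot,h)$ has a unique minimizer $t_h$ in a fixed neighbourhood of zero. Uniformly in $|t|\le h$ and $x\in\mathscr A$,*
$$t_h=-h^rH^{-1}\mu+o(h^r),\tag{3.4}$$
$$S(t,h)=S(t_h,h)+\tfrac12(t-t_h)\cdot H(t-t_h)+O(h|t-t_h|^2),\tag{3.5}$$
$$m(x,t,h)=g(u)+h^r\beta(x)+\gamma(x)\cdot t+O(h^{r+1}+h|t|).\tag{3.6}$$

PROOF. Each derivative of (3.2) in $h$ brings out a factor $v$. By (2.3), the derivatives of orders $1,\dots,r-1$ vanish at $h=0$, identically in $(x,t)$. The same is then true of $m$ and $S$. Taylor's formula gives (3.6), and also
$$\nabla S(0,h)=h^r\mu+o(h^r),\qquad\nabla^2S(t,h)=H+O(h+|t|).$$
The implicit function theorem, applied to $\nabla S=0$, gives $t_h$ and (3.4). Expanding about $t_h$ gives (3.5). □

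Write $\theta_0(h)$ for the unit vector corresponding to $t_h$. Our constants agree with those of [5]. For a unit vector $e\perp\theta_0$, Hall's $S_{11}(\theta_0,e)$ and $S_2(\theta_0,e)$ are $\mu\cdot e$ and $e\cdot He$. His $\theta_{00}$ maximizes $S_{11}^2/S_2$, so the Cauchy–Schwarz inequality shows that
$$\theta_{00}\,S_{11}(\theta_0,\theta_{00})/S_2(\theta_0,\theta_{00})=(0,H^{-1}\mu).$$
Moreover, by (3.2),
$$\beta(x)=\frac{(-1)^r\int v^rK(v)\,dv}{r!\,f_{\theta_0}(u)}\int\{\partial_u^r(fG)-g(u)\partial_u^rf\}(u,w')\,dw',$$
$$\gamma(x)=\frac1{f_{\theta_0}(u)}\int(w-w')\{\partial_u(fG)-g(u)\partial_uf\}(u,w')\,dw'.$$
Thus $\beta$ is his $\beta_3$, and $-\gamma\cdot H^{-1}\mu$ is his $\beta_1+\beta_2$. (In his formula for $\beta_1$, read $A(\theta_0\cdot x,\theta_0)$ for $A(\theta_0\cdot x,\theta_{00})$.)

We shall also need one fact about convex sets. Let $\mathscr B$ be the projection of $\mathscr A$ on the $w$-space, so that
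$$\mathscr A=\{(u,w):\ w\in\mathscr B,\ \ell_-(w)<u<\ell_+(w)\}.$$
Put $u_-=\inf\ell_-$ and $u_+=\sup\ell_+$. Let $V_\pm(d)$ be the Lebesgue measure of $\{w\in\mathscr B:|\ell_\pm(w)-u_\pm|<d\}$, and put $V=V_-+V_+$. Then $V(d)$ is the projected area of the two caps of depth $d$ at the ends of $\mathscr A$. Its limit $V(0+)$ is the area of the flat faces perpendicular to $\theta_0$.

**LEMMA 3.2.** *For $u'\in\mathbb R$ and $e>0$, the set $\{w\in\mathscr B:|\ell_\pm(w)-u'|<e\}$ has measure at most $2(p-1)eV(d)/d$, where $d=|u'-u_\pm|+e$.*

PROOF. Contraction by a factor $\lambda\in(0,1)$ towards a point of $\bar{\mathscr A}$ with $u=u_\pm$ maps the cap of depth $d$ into the cap of depth $\lambda d$. Hence $V_\pm(\lambda d)\ge\lambda^{p-1}V_\pm(d)$. The measure in question is at most $V_\pm(d)$, which suffices if $d\le2e$. Otherwise it is at most
$$V_\pm(d)-V_\pm(d-2e)\le V_\pm(d)\{1-(1-2e/d)^{p-1}\}\le2(p-1)eV(d)/d.\qquad\square$$

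## 4. Properties of the estimators.

We first define the boundary term. For $z'=(x',y')$, put
$$\Phi(x,y')=f(x)\{G(x)-g(u)\}\{y'-g(u)\}/f_{\theta_0}(u),$$
$$\zeta_t(z')=\int_{\mathscr B}\Big[\Phi(x,y')\,(w-w')\,K_t(x,x')\Big]_{u=\ell_-(w)}^{u=\ell_+(w)}\,dw,$$
$$W_t=2n^{-1}\sum_k\{\zeta_t(z_k)-E\zeta_t(Z)\}.$$
The first theorem needs only $r$ derivatives, and holds for any $\theta_0$.

**THEOREM 4.1.** *Assume (2.1)–(2.3), and put $T_n=\hat S(\theta_0)-S(\theta_0|h)$. For some $c>0$, almost surely and uniformly in $\theta\in\Theta$,*
$$\hat S(\theta)=S(\theta|h)+T_n-\int_0^1t\cdot W_{vt}\,dv+O(n^{-c}\delta^2).$$
*Furthermore, $W_t\prec\delta$ and $W_t-W_0\prec n^{-c}\delta$.*

**THEOREM 4.2.** *Assume also (3.3). Almost surely, $\hat\theta$ is interior to $\Theta$ for all large $n$, and so is a local minimizer of $\hat S$. Its coordinate $\hat t$ satisfies*
$$\hat t=-h^rH^{-1}\mu+H^{-1}W_0+o(\delta)\quad\text{almost surely.}$$

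For the curve estimate, put $\tau^2(x)=\operatorname{var}(Y\mid\theta_0\cdot X=u)\,f_{\theta_0}(u)^{-1}\int K^2$.

**THEOREM 4.3.** *Under the conditions of Theorem 4.2, almost surely and uniformly in $x\in\mathscr A$,*
$$\hat g_{\hat\theta}(\hat\theta\cdot x)=\hat g_{\theta_0(h)}\{\theta_0(h)\cdot x\}+\gamma(x)\cdot H^{-1}W_0+o(\delta),$$
$$\hat g_{\theta_0(h)}\{\theta_0(h)\cdot x\}=g(u)+h^r\{\beta(x)-\gamma(x)\cdot H^{-1}\mu\}+N_0(x)+o(\delta).$$
*Here $N_0(x)$ is the average defined at (5.2), and for each $x$, $N_0(x)/\delta$ is asymptotically normal with mean zero and variance $\tau^2(x)$.*

Deleting the boundary terms gives the conclusions of Hall's Theorems 4.1–4.4, which are respectively
$$nh\sup_{\theta\in\Theta}|\hat S(\theta)-S(\theta|h)-T_n|\to0\quad\text{a.s.},\tag{4.1}$$
$$\hat\theta=\theta_0-h^r(0,H^{-1}\mu)+o(h^r)\quad\text{a.s.},\tag{4.2}$$
$$\sup_{x\in\mathscr A}\big|\hat g_{\hat\theta}(\hat\theta\cdot x)-\hat g_{\theta_0(h)}\{\theta_0(h)\cdot x\}\big|=o(\delta)\quad\text{a.s.},\tag{4.3}$$
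$$\delta^{-1}\big[\hat g_{\hat\theta}(\hat\theta\cdot x)-g(u)-h^r\{\beta(x)-\gamma(x)\cdot H^{-1}\mu\}\big]\Rightarrow\mathcal N\{0,\tau^2(x)\},\quad x\in\mathscr A.\tag{4.4}$$
In particular, (4.2) holds if and only if $W_0=o(\delta)$ almost surely. The next theorem gives geometric conditions which justify the deletion.

**THEOREM 4.4.** *Assume (2.1)–(2.3), and for statements about (4.2)–(4.4) assume also (3.3).*

(a) *If $V(d)=O(d^\alpha)$ for some $0<\alpha\le\frac12$, then (4.2)–(4.4) hold. So does (4.1) if $\kappa<\alpha/(2r+1)$, which is no further restriction when $\alpha=\frac12$.*

(b) *If $V(0+)=0$, then (4.4) holds, and (4.2) and (4.3) hold in probability.*

Suppose the boundary is $C^2$, with nonzero Gaussian curvature where the normal is $\pm\theta_0$. The caps then have diameter $O(d^{1/2})$, so $V(d)=O(d^{(p-1)/2})$ and (a) applies with $\alpha=\frac12$. For any $C^2$ boundary the excluded directions are, up to sign, critical values of the Gauss map. This is a $C^1$ map between manifolds of equal dimension, so by Sard's theorem they form a null set.

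The boundary term also vanishes if $G(x)=g(\theta_0\cdot x)$, which explains its absence from single-index theory. In general it cannot be dropped.

**THEOREM 4.5.** *Let $p=2$. There exist $f$, $G$ and $\mathscr A$ satisfying (2.2) and (3.3), with $\mathscr A$ having a $C^2$ boundary and $S(\theta)$ minimized only at $\pm\theta_0$, such that each of (4.1)–(4.4) fails. This is so for all errors, kernels and windows satisfying (2.1) and (2.3).*

Hall's remaining hypothesis, uniqueness of $\theta_{00}$ up to sign, is automatic when $p=2$.

## 5. Proofs for Section 4.

Throughout, $|t|\le\rho$, and data points lie in the support of $f$. Write $m_t(x)$ and $b_t(x)$ for $m(x,t,h)$ and $b(x,t,h)$. Put $\Delta F_t=F_t-F_0$ and $\omega=h^{s/2}$.

Moving from $\theta_0$ to $\theta$ changes the argument of $K$ by $O(\rho/h)=O(h^{1/2})$. Hence, for some $C_0\ge1$,
$$|K_t(x,x')|+\omega^{-1}|\Delta K_t(x,x')|\le Ch^{-1}I(|u-u'|<C_0h).\tag{5.1}$$
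At $x'=X$, the event in (5.1) has probability $O(h)$. The conditional moments of $Y$ given $X$ are bounded. On $\bar{\mathscr A}$, the functions $m_t$ and $1/b_t$ are bounded and have increments $O(\rho)=O(\omega)$.

All almost sure bounds will come from one lemma. In it, $\xi$ may depend on $n$ and on the parameter $t$ or $(x,t)$. We require $\xi$ to be Hölder continuous in the parameter, with exponent $s$ and constant at most $(n\langle y\rangle)^C$ in (i), or $(n\langle y\rangle\langle y'\rangle)^C$ in (ii). In every application this follows from (2.3) and the smoothness of $m$ and $1/b$.

**LEMMA 5.1.** *Let $a=a_n\ge n^{-C}$.*

(i) *If $|\xi(z)|\le Cah^{-1}\langle y\rangle$ and $E|\xi(Z)|^2\le Ca^2h^{-1}$, then*
$$n^{-1}\sum_k\{\xi(z_k)-E\xi(Z)\}\prec a\delta.$$

(ii) *If $|\xi(z,z')|\le Cah^{-1}\langle y\rangle\langle y'\rangle$ and $E\xi(z,Z)=E\xi(Z,z')=0$ for all $z,z'$, then*
$$\{n(n-1)\}^{-1}\sum_{j\ne k}\xi(z_k,z_j)\prec a\delta^2.$$

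PROOF. Fix the parameter and an even integer $q\ge4$. Rosenthal's inequality [13] states that independent centered variables satisfy
$$E\Big|\sum\xi_k\Big|^q\le C_q\Big\{\Big(\sum E\xi_k^2\Big)^{q/2}+\sum E|\xi_k|^q\Big\}.$$
So the average in (i) has $L^q$ norm $O(a\delta+an^{1/q}\delta^2)$. This is $O(a\delta)$, since $\delta=O(n^{-2/5})$.

In (ii), expand the $q$th power of the sum. A term has mean zero unless each index in it occurs at least twice. This leaves $O(n^q)$ terms, each with mean $O\{(a/h)^q\}$ by Hölder's inequality. So the average has $L^q$ norm $O\{a/(nh)\}=O(a\delta^2)$.

Since $q$ is arbitrary, Markov's inequality and the Borel–Cantelli lemma give both conclusions on any nonrandom set of polynomially many parameter values. They also give $\max_{k\le n}\langle Y_k\rangle\prec1$. Take that set to be an $n^{-L}$-net with $L$ large. Hölder continuity extends the bounds to all parameter values. □

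PROOF OF THEOREM 4.1. *Step (i): Terms beyond the first order.* For $x\in\mathscr A$, define the centered averages
$$N_t(x)=\frac1n\sum_j\frac{K_t(x,x_j)}{b_t(x)}\{Y_j-m_t(x)\},\qquad D_t(x)=\frac1n\sum_j\Big\{\frac{K_t(x,x_j)}{b_t(x)}-1\Big\}.\tag{5.2}$$
Then
$$\hat g_\theta(\theta\cdot x)=m_t(x)+N_t(x)/\{1+D_t(x)\}.\tag{5.3}$$
By (5.1) and Lemma 5.1(i), with $a=1$ and $a=\omega$,
$$N_t,\ D_t,\ W_t\prec\delta,\qquad\Delta N_t,\ \Delta D_t,\ \Delta W_t\prec\omega\delta.\tag{5.4}$$
For $W_t$, the required second moments follow by applying the Cauchy–Schwarz inequality to the integral over $\mathscr B$.

Let $N$ and $D$ denote the averages (5.2) taken over the $n-1$ indices $j\ne k$, and evaluated at $x_k\in\mathscr A$. A single summand in Lemma 5.1(i) contributes $\prec a\delta^2$, so $N$ and $D$ also obey (5.4), uniformly in $k$. In particular, all denominators are eventually positive on $\Theta$. With $e=Y_k-m_t(x_k)$, we have the identity
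$$\{Y_k-\hat g_{\theta\langle k\rangle}(\theta\cdot x_k)\}^2=e^2-2eN+\Big\{\frac{2eND}{1+D}+\frac{N^2}{(1+D)^2}\Big\}.\tag{5.5}$$
The factors $e$ and $(1+D)^{-1}$ are $\prec1$, with increments $\prec\omega$. By (5.4), the last term in braces therefore has increment $\prec\omega\delta^2$.

*Step (ii): Projection.* The average of $eN\,I(x_k\in\mathscr A)$ over $k$ is $\{n(n-1)\}^{-1}\sum_{j\ne k}U_t(z_k,z_j)$, where
$$U_t(z,z')=I(x\in\mathscr A)\{y-m_t(x)\}\{y'-m_t(x)\}K_t(x,x')/b_t(x).$$
The definition of $m_t$ gives $EU_t(z,Z)=0$. So $\psi_t(z')=EU_t(Z,z')$ has mean zero, and $U_t(z,z')-\psi_t(z')$ has mean zero in each variable. By (5.1), Lemma 5.1(ii) applies to the increment of this difference, with $a=\omega$. Together with (5.5), this yields
$$\hat S(\theta)-\hat S(\theta_0)-n^{-1}\sum_k\Delta\chi_t(z_k)\prec\omega\delta^2,\tag{5.6}$$
where
$$\chi_t(z)=I(x\in\mathscr A)\{y-m_t(x)\}^2-2\psi_t(z).$$
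Note that $E\Delta\chi_t(Z)=S(\theta|h)-S(\theta_0|h)$.

*Step (iii): Leibniz's rule.* We have
$$\psi_t(z')=\int_{\mathscr A}\phi_t(x,y')K_t(x,x')\,dx,\qquad\phi_t=f\,(G-m_t)(y'-m_t)/b_t.$$
Replace the variable $u$ by $v=\theta\cdot(x-x')$. Then
$$\psi_t(z')=\int_{\mathscr B}\int_{v_-}^{v_+}\frac{K(v/h)}h\,\frac1{\theta^{(1)}}\,\phi_t\Big(\Big(u'+\frac{v-t\cdot(w-w')}{\theta^{(1)}},\,w\Big),y'\Big)\,dv\,dw,$$
where $v_\pm=\theta^{(1)}\{\ell_\pm(w)-u'\}+t\cdot(w-w')$. The kernel is continuous and no longer involves $t$, so we may differentiate.

Differentiating the integrand contributes $O(\langle y'\rangle)$, since $\int|K|<\infty$. At the limits of integration, $\nabla v_\pm=w-w'+O(h)$ and $\phi_t/\theta^{(1)}=\Phi+O(h\langle y'\rangle)$, while the kernel is $O(h^{-1})$. Hence
$$\nabla\psi_t(z')=\zeta_t(z')+O(\langle y'\rangle).$$
Since $\nabla m_t$ is bounded, it follows that
$$\xi(z)\equiv\Delta\chi_t(z)+2\int_0^1t\cdot\zeta_{vt}(z)\,dv=O(\rho\langle y\rangle).$$
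Lemma 5.1(i), with $a=\rho h^{1/2}$, shows that the centered average of $\xi$ is $\prec\rho h^{1/2}\delta$. By (3.1), $\rho h^{1/2}\delta=O(n^{-c}\delta^2)$. Substitution in (5.6) completes the proof. □

PROOF OF THEOREM 4.2. Put $t^*=t_h+H^{-1}W_0$. Then $t^*\prec\delta$, so $|t^*|<\rho$ eventually. By Theorem 4.1 and (3.5), almost surely and uniformly on $\Theta$,
$$\hat S(\theta)=T_n'+\tfrac12(t-t^*)\cdot H(t-t^*)+O\{n^{-c}(\delta^2+|t|^2)\},$$
where $T_n'$ does not depend on $t$. The function $\hat S$ is eventually continuous on $\Theta$, so $\hat t$ exists. Comparing the values at $\hat t$ and $t^*$ gives
$$|\hat t-t^*|^2=O\{n^{-c}(\delta^2+|t^*|^2+|\hat t-t^*|^2)\}.$$
Thus $\hat t-t^*\prec n^{-c/2}\delta$. In particular $|\hat t|<\rho$ eventually, and the expansion follows from (3.4). □

PROOF OF THEOREM 4.3. By (5.3), (5.4) and (3.6), and since $h\rho=o(\delta)$,
$$\hat g_\theta(\theta\cdot x)=g(u)+h^r\beta(x)+\gamma(x)\cdot t+N_0(x)+o(\delta)$$
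almost surely, uniformly in $x$ and $t$. Take $t=\hat t$ and $t=t_h$ to obtain the two expansions.

The summands of $N_0(x)$ are independent and centered. Their variance is
$$\frac1{h\,b_0(x)^2}\int K(v)^2\,E\big[\{Y-m_0(x)\}^2\,\big|\,\theta_0\cdot X=u-hv\big]f_{\theta_0}(u-hv)\,dv\sim\frac{\tau^2(x)}h,$$
and their third absolute moment is $O(h^{-2})$. Lyapunov's ratio is therefore $O(\delta)$, and the central limit theorem applies. □

PROOF OF THEOREM 4.4. By (5.1) and Lemma 3.2,
$$|\zeta_t(z')|\le C\langle y'\rangle\sum_\pm V(d_\pm)/d_\pm,\qquad d_\pm=|u'-u_\pm|+C_0h.\tag{5.7}$$
Since $f_{\theta_0}$ is bounded,
$$E|\zeta_t(Z)|^2\le C\int_h^\infty V(v)^2v^{-2}\,dv=Ch^{-1}\int_1^\infty V(hv)^2v^{-2}\,dv.$$
Note that $V$ is bounded. In case (a), Lemma 5.1(i) applies with $a=h^\alpha\log n$, and gives $W_t\prec h^\alpha\delta$. So $W_0=o(\delta)$ almost surely. The integral in Theorem 4.1 is $\prec n^\kappa h^\alpha\delta^2$, and hence is $o(\delta^2)$ if $\kappa<\alpha/(2r+1)$. In case (b), dominated convergence gives $E|W_0|^2=o(\delta^2)$.

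Now apply Theorems 4.1–4.3. For (4.2), note also that $1-\hat\theta^{(1)}\prec\delta^2$. □

PROOF OF THEOREM 4.5. Let $f$ be smooth, radially symmetric, compactly supported and positive for $|x|\le3$. Take
$$\mathscr A=\{(u,w):\ u^2+(|w|-1)_+^4<1\},\qquad G(x)=u+\lambda w^2,$$
with $G$ cut off smoothly outside the support of $f$. The set $\mathscr A$ is convex. Its boundary is $C^2$ and contains the segments $\{\pm1\}\times[-1,1]$.

Write $\theta=(\cos\varphi,\sin\varphi)$. When $\lambda=0$, symmetry gives $g_\theta(v)=v\cos\varphi$, so that $\gamma(x)=w$ and
$$S(\theta)=\sin^2\varphi\int_{\mathscr A}(u\sin\varphi-w\cos\varphi)^2f(x)\,dx.$$
This is minimized only at $\varphi=0$ modulo $\pi$, with positive second derivative there. For general $\lambda$, $S$ is even and $\pi$-periodic in $\varphi$, and is a quadratic polynomial in $\lambda$ with smooth coefficients. We may therefore fix a small $\lambda>0$ for which the minimum keeps these properties and $\gamma(0,1)\ne0$.

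The function $\zeta_0(z')$ is affine in $y'$; call its slope $J(x')$. Put $P=f\,(G-g)/f_{\theta_0}$. Then $P(1,w)$ is even in $w$, and is a positive constant times $f(1,w)(w^2-M)$, where $M$ is the conditional mean of $w^2$ given $u=1$. Conditioning further on $|w|\le1$ strictly lowers that mean. Hence $c_1=-\int_{-1}^1P(1,w)\,dw>0$.

Let $|u'-1|<C_0h$. Only the upper endpoint $\ell_+$ contributes to $J(x')$, and the contributing $w$ with $|w|>1$ have measure $O(h^{1/4})$. Therefore
$$J(x')=c_1w'h^{-1}K\{(1-u')/h\}+O(h^{-3/4}).$$
Since $\operatorname{var}\zeta_0(Z)\ge\sigma^2EJ(X)^2$,
$$\liminf\ h\operatorname{var}\zeta_0(Z)\ge\sigma^2c_1^2\int K^2\int w^2f(1,w)\,dw>0.$$
By (5.1), $E\zeta_0^2=O(h^{-1})$ and $E|\zeta_0|^3=O(h^{-2})$. Lyapunov's theorem shows that $W_0/\delta$ is asymptotically normal, with variance bounded away from zero and infinity.

By Theorems 4.2 and 4.3, (4.2) and (4.3) fail, even in probability. Comparing $t=\delta$ with $t=0$ in Theorem 4.1 shows that (4.1) fails for every choice of $T_n$.

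Finally take $x=(0,1)$. The summand of $N_0(x)$ vanishes unless $|u'|<C_0h$, and there $\zeta_0=O(\langle y'\rangle)$ by (5.7). The covariance of $N_0(x)/\delta$ and $W_0/\delta$ is thus $O(h)$. By Lyapunov's theorem again, $\{N_0(x)+\gamma(x)H^{-1}W_0\}/\delta$ is asymptotically normal, with variance eventually exceeding $\tau^2(x)+c$. So (4.4) fails. □

## REFERENCES

[1] CHEN, X. and GAO, W. Y. (2025). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.

[2] DELECROIX, M., HRISTACHE, M. and PATILEA, V. (2006). On semiparametric $M$-estimation in single-index regression. *J. Statist. Plann. Inference* **136** 730–769.

[3] ERDŐS, L., KNOWLES, A. and YAU, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré* **14** 1837–1926.

[4] FRIEDMAN, J. H. and STUETZLE, W. (1981). Projection pursuit regression. *J. Amer. Statist. Assoc.* **76** 817–823.

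[5] HALL, P. (1989). On projection pursuit regression. *Ann. Statist.* **17** 573–588.

[6] HÄRDLE, W., HALL, P. and ICHIMURA, H. (1993). Optimal smoothing in single-index models. *Ann. Statist.* **21** 157–178.

[7] HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

[8] HRISTACHE, M., LI, W. and PATILEA, V. (2016). A semiparametric single-index estimator for a class of estimating equation models. arXiv:1608.04244.

[9] HUBER, P. J. (1985). Projection pursuit (with discussion). *Ann. Statist.* **13** 435–525.

[10] ICHIMURA, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *J. Econometrics* **58** 71–120.

[11] ICHIMURA, H. and LEE, S. (2010). Characterization of the asymptotic distribution of semiparametric $M$-estimators. *J. Econometrics* **159** 252–266. Corrigendum (2018) **202** 306–307.

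[12] POWELL, J. L., STOCK, J. H. and STOKER, T. M. (1989). Semiparametric estimation of index coefficients. *Econometrica* **57** 1403–1430.

[13] ROSENTHAL, H. P. (1970). On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. *Israel J. Math.* **8** 273–303.

[14] SHERMAN, R. P. (1994). $U$-processes in the analysis of a generalized semiparametric regression estimator. *Econometric Theory* **10** 372–395.

[15] STONE, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12** 1285–1297.

[16] XU, J., JIA, Y., CHEN, Y. and CHEN, X. (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.
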